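# Unbounded Iterates of Block Mirror Descent for Kullback–Leibler Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block mirror descent (BMD) is an algorithm of Hien and Gillis for nonnegative matrix factorization (NMF) with the Kullback–Leibler (KL) divergence. Its iterates are bounded and converge when all entries are kept above some $\varepsilon>0$. We ask whether they remain bounded for the original problem, where $\varepsilon=0$. We first prove a dichotomy for generic data, every rank and every positive initial point: either the iterates accumulate, up to scaling, at a point where all Lagrange multipliers vanish, or their norm exceeds a positive power of the iteration number $t$ infinitely often. We then compute the growth exactly when the normalized iterates have a strictly complementary limit. The $k$th column of one factor behaves like $t^{\gamma_k}$ and the $k$th row of the other like $t^{-\gamma_k}$, where $\gamma$ solves an explicit linear system whose right-hand side is a weighted count of the zeros of the limit. The exponents satisfy $|\gamma_k|<1/2$, this bound is sharp, and the objective gap is asymptotic to $C/t$ with an explicit constant $C$.

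**Keywords:** nonnegative matrix factorization · Kullback–Leibler divergence · mirror descent · Burg entropy · unbounded iterates

## 1 Introduction

Let $V\in\mathbb R_+^{m\times n}$ have no zero row or column, let $\Omega=\{(i,j):V_{ij}>0\}$, and let $r$ be a positive integer. KL NMF is the problem

$$\min_{W\in\mathbb R_+^{m\times r},\,H\in\mathbb R_+^{r\times n}} f(W,H):=\sum_{i,j}\big((WH)_{ij}-V_{ij}\big)+\sum_{(i,j)\in\Omega}V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}.\tag{1}$$

BMD [9] updates each row of $W$ and each column of $H$ by one mirror descent step for the Burg entropy $-\sum_k\log x_k$. The step sizes are the inverses of the *margins*

$$L_i=\sum_jV_{ij},\qquad M_j=\sum_iV_{ij}.$$

We write $\nu=\sum_iL_i=\sum_jM_j$, and $e$ for the vector of ones.

### 1.1 Motivation

Hien and Gillis proved that BMD generates a bounded, convergent sequence under the constraints $W,H\ge\varepsilon>0$ [9, Theorem 2]. For $\varepsilon=0$ they obtained monotonicity, and noted that their convergence theorem does not apply because the gradient of the kernel is not Lipschitz continuous near zero.

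This looks like a limitation of the proof. The product $WH$ stays bounded, so the factors can escape only by multiplying a column of $W$ and dividing the matching row of $H$ by the same number. The objective is constant in that direction, and a descent method has no apparent reason to follow it. We show that BMD does follow it, at a speed set by the zeros of the factors.

### 1.2 Contribution and outline

Section 2 collects properties of BMD, and Section 3 reviews related results. We then prove three theorems.

1. In Section 4.1, we show that for generic data BMD can be bounded only if it accumulates at a stationary point of the problem without sign constraints. Neither convergence nor regularity of the limit points is assumed.
2. In Section 4.2, we determine the growth exponents of the factors and the exact asymptotics of the objective at any strictly complementary limit, isolated or not.
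3. In Section 4.3, we show that for almost all data these formulas apply, with a nonzero exponent, whenever BMD approaches a factorization that is identifiable to first order.

Section 4.4 gives a consequence for $\varepsilon>0$, and Section 5 works out two examples. The longer proofs are in Appendix A.

## 2 Some properties of BMD

### 2.1 Updates and scaling

We view $z=(W,H)$ as a vector with entries $z_p$. If $p$ is the entry $W_{ik}$, let $\lambda_p=L_i$ and $\sigma_p=1$. If $p$ is the entry $H_{kj}$, let $\lambda_p=M_j$ and $\sigma_p=-1$. In both cases, let $k(p)=k$. Logarithms of vectors are taken entrywise.

Write $X=WH$ and $X^k=W_{:k}H_{k:}$. The function $f$ is analytic on the open set $U$ of real pairs with $X>0$ on $\Omega$. There $\nabla_Wf=GH^\top$ and $\nabla_Hf=W^\top G$, where $G_{ij}=1-V_{ij}/X_{ij}$ on $\Omega$ and $G_{ij}=1$ elsewhere.

Let $\varphi_p(z)=z_p\,\partial_pf(z)$. From $z^0>0$, BMD with $\varepsilon=0$ computes

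$$z_p^{t+1}=\frac{z_p^t}{1+u_p^t},\qquad \lambda_pu_p^t=\begin{cases}\varphi_p(W^t,H^t)&\text{if }\sigma_p=1,\\ \varphi_p(W^{t+1},H^t)&\text{if }\sigma_p=-1.\end{cases}\tag{2}$$

Since $\varphi_p>-\lambda_p$ at positive points, the iterates stay positive.

A *rescaling* of $z$ is a pair $(WD^{-1},DH)$ with $D$ positive diagonal. Rescaling preserves $f$ and $\varphi$, and commutes with (2). The *scaling directions* at $z$ are the pairs $(WD,-DH)$ with $D$ diagonal. The *normalized iterate* $\bar z^t$ is the rescaling of $z^t$ by $D=\operatorname{Diag}(c^t)$, where $c_k^t=\sum_iW_{ik}^t$. A *fixed point* is a nonnegative $z\in U$ with $\varphi(z)=0$. It is a KKT point if in addition $\nabla f(z)\ge0$.

**Proposition 1.** *The values $f(z^t)$ are non-increasing. Let $f^*$ be their limit, $F_t=f(z^t)-f^*$ and $\delta_t=\|u^t\|$.*

*(i) We have $\delta_t\to0$ and $\delta_t^2=O(F_t-F_{t+1})$.*

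*(ii) The sequence $\bar z^t$ is bounded, and its limit points form a connected set of fixed points.*

*(iii) If $F_t=O(\delta_t)$, then*

$$F_t=O(1/t),\qquad\sum_{s\ge t}\delta_s^2=O(1/t),\qquad\sum_{s=t}^{2t}\delta_s=O(1).\tag{3}$$

*Proof.* In row $i$ of $W$, the function $f$ is $L_i$-smooth relative to the Burg entropy, and similarly for the columns of $H$ [1, Lemma 7]. Substituting (2) into this inequality gives, as in [9],

$$f(z^t)-f(z^{t+1})\ge\sum_p\lambda_p\big(u_p^t-\log(1+u_p^t)\big).$$

This proves monotonicity and (i).

On a sublevel set of (1), $X$ is bounded, and it is bounded away from zero on $\Omega$. Hence $\bar z^t$ stays in a compact subset of $U$. Since $u^t\to0$, we have $\bar z^{t+1}-\bar z^t\to0$ and $\varphi(\bar z^t)\to0$, which proves (ii).

In (iii), we have $F_t^2=O(F_t-F_{t+1})$. Thus $1/F_t$ increases by at least a fixed amount at each step, unless $F_t$ reaches zero. The other two bounds follow from (i) and the Cauchy–Schwarz inequality. ∎

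### 2.2 A balance identity and the exponents

For every $k$, the formulas for the gradient give

$$g_k(z):=\sum_i\varphi_{W_{ik}}(z)=\sum_j\varphi_{H_{kj}}(z)=\sum_{i,j}X^k_{ij}-\sum_\Omega V_{ij}\frac{X^k_{ij}}{X_{ij}}.\tag{4}$$

Consequently, the flow $\dot z_p=-z_p\varphi_p/\lambda_p$ conserves $\sum_iL_i\log W_{ik}-\sum_jM_j\log H_{kj}$. When some entries tend to zero, the other entries must compensate. This is the mechanism behind our results. However, BMD does not conserve this quantity, because it evaluates the two sums in (4) at different points. The error has the same order as the effect, and it produces the matrix $S$ below.

**Definition 1.** Let $z$ be a fixed point with $X^k\ne0$ for all $k$. Its *exponent vector* is

$$\gamma=(2\nu I-S)^{-1}(a-b),\tag{5}$$

where

$$a_k=\sum_{i:\,W_{ik}=0}L_i,\qquad b_k=\sum_{j:\,H_{kj}=0}M_j,\qquad S_{kl}=\sum_\Omega V_{ij}\frac{X^k_{ij}X^l_{ij}}{X_{ij}^2}.$$

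**Proposition 2.** *The matrices $2\nu I-S$ and $K=2\nu I-S-\operatorname{Diag}(a+b)$ are positive definite, and $\|\gamma\|_\infty<1/2$.*

*Proof.* Let $\mu_k=\sum_lS_{kl}=\sum_\Omega V_{ij}X^k_{ij}/X_{ij}$. By (4), $\mu_k=\sum_{i,j}X^k_{ij}>0$. Since $X^k\le X$, and $X^k$ vanishes on the rows where $W_{ik}=0$, we have $\mu_k\le\nu-a_k$. Similarly, $\mu_k\le\nu-b_k$. Both matrices are therefore symmetric and strictly diagonally dominant with positive diagonal. If $k$ maximizes $|\gamma_k|$, then

$$(2\nu-\mu_k)|\gamma_k|\le|a_k-b_k|\le\nu-\mu_k.\qquad∎$$

### 2.3 Analytic functions near the boundary

Call a subspace *rational* if it is spanned by rational vectors. The next proposition lets us treat arbitrarily degenerate limit points. It is proved in Appendix A.1.

**Proposition 3.** *Let $F$ be analytic near $z^*$ with $F(z^*)=0$, and let $\varphi_p=z_p\partial_pF$. Let $z$ run through a sequence of positive points tending to $z^*$, with $F(z)>0$.*

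*(i) We have $F(z)=O(\|\varphi(z)\|)$.*

*(ii) Suppose that $-(\log z,\log F(z))/N\to v$ for some numbers $N\to\infty$. Then, for every $(d,d_0)$ in the smallest rational subspace containing $v$,*

$$\langle\varphi(z),d\rangle-F(z)\,d_0=o(\|\varphi(z)\|).$$

Part (i) is a variant of the Bochnak–Łojasiewicz inequality [3]. Part (ii) is in the spirit of the rational characteristic exponents of Kurdyka, Mostowski and Parusiński [12].

## 3 Existing results

**Convergence of the iterates.** Chen and So [5], and Chen, Fan and So [4], proved convergence of Bregman methods up to the boundary for nonconvex subanalytic objectives. The framework of [4] assumes bounded iterates. It covers kernels with closed domain, and its key inequality fails for the Burg entropy [4, Example 2]. Our results show that, for BMD on (1), the boundedness assumption itself fails.

**Rates.** For convex problems, De Marchi, Malitsky and Taylor [7] proved a tight $O(\log t/t)$ rate for mirror descent with a logarithmic barrier. Lesens, Cohen and Uçar [13] explained the slowness of the Burg updates for KL NMF by comparing their majorizer with that of the multiplicative updates. We obtain the exact asymptotic rate for the nonconvex problem at strictly complementary limits.

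**Scaling.** Marcotte, Gribonval and Peyré [14] studied conservation laws of mirror flows, including NMF with the Shannon entropy. The conserved quantity of Section 2.2 is the Burg analogue of theirs. Cohen and Leplat [6] showed that the scaling ambiguity can slow down alternating methods for regularized factorizations.

To our knowledge, neither the unboundedness of BMD nor formula (5) has been observed before.

## 4 Growth of the iterates

### 4.1 Generic data

We say that $V$ has *generic margins* if $L_1,\dots,L_m,M_1,\dots,M_{n-1}$ are algebraically independent over $\mathbb Q$. Suppose that $\Omega$ is connected as a bipartite graph, as it is when $V>0$. Then these $m+n-1$ numbers are linearly independent linear forms in the entries of $V$ on $\Omega$. Hence almost every $V$ with support $\Omega$ has generic margins.

**Theorem 1.** *Let $V$ have generic margins. For every $r$ and every $z^0>0$, at least one of the following holds.*

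*(a) After rescaling, a subsequence of $z^t$ converges to a point $z^*\in U$ with $\nabla f(z^*)=0$.*

*(b) There is $\eta>0$ such that $\|z^t\|\ge t^\eta$ for infinitely many $t$.*

*If $z^t$ is bounded, then (a) holds without rescaling.*

The proof is in Appendix A.2. In particular, BMD cannot converge to a KKT point at which even one Lagrange multiplier is nonzero. Such points are common even for positive data: see the experiments of Kubjas, Robeva and Sturmfels [11].

**Corollary 1.** *Let $V$ have generic margins and at least one zero entry. Every run with $W^tH^t\to V$ satisfies (b).*

*Proof.* At an exact factorization, $G$ is the indicator matrix of the zeros of $V$. If $V_{ij}=0$, then row $i$ of $GH^\top$ is at least $H_{:j}^\top\neq0$. Thus (a) is impossible. ∎

### 4.2 The exact exponents

**Definition 2.** Let $z$ be a fixed point and $Z=\{p:z_p=0\}$. We call $z$ *strict* if $X^k\ne0$ for all $k$ and $\partial_pf(z)\ne0$ for all $p\in Z$. We call it *nondegenerate* if, in addition, the kernel of the Hessian of $f$ in the variables outside $Z$ contains only scaling directions.

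The next theorem holds for every $V$. It is proved in Appendix A.3.

**Theorem 2.** *Suppose that $\bar z^t$ converges to a strict fixed point $z^*$, and let $a,b,\gamma,Z$ be associated with $z^*$.*

*(i) The point $z^*$ is a KKT point of (1).*

*(ii) For every $k$, $\|W^t_{:k}\|=t^{\gamma_k+o(1)}$ and $\|H^t_{k:}\|=t^{-\gamma_k+o(1)}$.*

*(iii) For every $p\in Z$, $\;t\,\bar z_p^t\to\lambda_p(1-\sigma_p\gamma_{k(p)})/\partial_pf(z^*)$.*

*(iv) The objective satisfies*

$$t\,\big(f(z^t)-f(z^*)\big)\to e^\top(a+b)-(a-b)^\top(2\nu I-S)^{-1}(a-b).\tag{6}$$

*(v) If $z^*$ is nondegenerate, it suffices to assume that $z^*$ is a limit point of $\bar z^t$. In that case $t^{-\gamma_k}c_k^t$ has a finite positive limit for every $k$, so $z^t$ is bounded if and only if $a=b$.*

By Proposition 2, the limit in (6) lies between $\frac12e^\top(a+b)$ and $\frac32e^\top(a+b)$. The sparser the factors, the slower BMD is. Normalizing after each iteration removes the growth, but does not change (6). The drift of the scales therefore remains visible in the objective, through the second term.

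### 4.3 Identifiable limits

**Definition 3.** A nonnegative pair $z$ with all $X^k\neq0$ is *rigid* if the scaling directions are the only directions $d=(\dot W,\dot H)$ with both of the following properties:

- $d_p\ge0$ whenever $z_p=0$;
- the matrix $\dot X=\dot WH+W\dot H$ vanishes on $\Omega$, and its entries sum to zero.

In other words, the quantities on which $f$ depends determine $z$ to first order, up to scaling. For $V>0$ and factors of rank $r$, this is the infinitesimal rigidity of Krone and Kubjas [10].

**Theorem 3.** *Let $r\ge2$ and let $\Omega$ be connected. For almost every $V$ with support $\Omega$, and every $z^0>0$, the following holds. If $\bar z^t$ has a rigid limit point, then this point is nondegenerate, all conclusions of Theorem 2 hold, and*

$$\|z^t\|=\Theta\big(t^{\|\gamma\|_\infty}\big)\quad\text{with}\quad0<\|\gamma\|_\infty<\tfrac12.$$

The proof is in Appendix A.4.

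### 4.4 The perturbed problem

For $\varepsilon>0$, BMD replaces each updated entry by its maximum with $\varepsilon$. The resulting sequences are bounded [9], but not uniformly in $\varepsilon$.

**Corollary 2.** *In the setting of Theorem 2(v), suppose that $\Gamma=\|\gamma\|_\infty>0$. There is $c>0$ such that, for all small $\varepsilon>0$, the perturbed run from $z^0$ agrees with (2) for $t\le c\,\varepsilon^{-1/(1+\Gamma)}$ and reaches a norm of at least $c\,\varepsilon^{-\Gamma/(1+\Gamma)}$.*

*Proof.* By (iii) and (v), all entries of $z^t$ are at least $c't^{-1-\Gamma}$ for some $c'>0$ and all $t\ge1$. The lower bound $\varepsilon$ is inactive while this number exceeds $\varepsilon$. Apply (v) at the last such $t$. ∎

## 5 Examples

### 5.1 A triangular matrix

Let $r=2$, and let $V$ be a $2\times2$ upper triangular matrix with three positive, algebraically independent entries. Suppose that some iterate has a smaller objective than the best rank-one approximation. Then every limit point of $W^tH^t$ is invertible. Alternative (a) of Theorem 1 would force $G=0$, whereas $G_{21}=1$. Hence *every run that improves on rank one is unbounded*.

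### 5.2 Integer data and sharpness of the bound $1/2$

For $x>1$ and $r=2$, let

$$V=\begin{pmatrix}1&1&0\\1&1+x&1\\0&x^2&x\end{pmatrix}=\begin{pmatrix}1&0\\1&1\\0&x\end{pmatrix}\begin{pmatrix}1&1&0\\0&x&1\end{pmatrix}.$$

In any exact factorization, one term is supported in the upper left $2\times2$ block and the other in the lower right block. Each term is then determined by three entries of $V$. So the factorization is unique up to scaling and permutation.

The partial derivatives at the zeros $W_{12},W_{31},H_{13},H_{21}$ are $1,1,1,x$. In the other variables, the Hessian form is $\sum_\Omega\dot X_{ij}^2/V_{ij}$. It vanishes only on scaling directions, again because three entries determine each term. Thus the factorization is nondegenerate.

The two normalized exact factorizations are isolated among the normalized fixed points (Appendix A.3, Step 5). By compactness, $f$ is bounded away from zero on the others. Hence Theorem 2(v) applies to every run with $f(z^0)$ small enough.

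Here $\nu=x^2+2x+5$, $a=(x^2+x,2)$ and $b=(x+1,2)$. For $x=2$,

$$S=\frac13\begin{pmatrix}10&2\\2&25\end{pmatrix},\qquad\gamma=\Big(\frac{53}{400},\frac1{200}\Big),\qquad f(z^t)\sim\frac{5041}{400\,t}.$$

The second column of $W^t$ is unbounded although $a_2=b_2$, because $S$ couples it to the first.

For general $x$, the Neumann series of (5) has nonnegative terms, so $\gamma_1\ge(x^2-1)/(2\nu)$. This tends to $1/2$ as $x\to\infty$, and the bound of Proposition 2 is sharp.

## 6 Conclusion

The lower bound $\varepsilon>0$ in the convergence theorem for BMD cannot be removed. For generic data, bounded runs must accumulate where all multipliers vanish. At strict limits, (5) and (6) give the growth of the factors and the decay of the objective.

Two questions remain open here. Theorem 1 does not cover integer matrices, for which we have only the criterion $a\ne b$ of Theorem 2. We have also not proved that the normalized iterates always converge.

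## A Technical proofs

Estimates are stated for large $t$, and $c,C$ denote positive constants that may change from line to line.

### A.1 Proof of Proposition 3

We use resolution of singularities in the following form [2, Corollary 4.9]. For a nonzero analytic function on an open ball, there is a proper surjective analytic map $\pi$ from an analytic manifold onto the ball such that, in suitable coordinates centered at any given point, the pullback of the function is a monomial times a nonvanishing function.

Apply this to $F\prod_pz_p$. It suffices to prove both claims along a further subsequence of an arbitrary subsequence. Lift the points $z$ through $\pi$. By properness, we may assume that the lifts converge, and we take coordinates $x$ as above, centered at their limit. By unique factorization of analytic germs, each factor of the product is also a monomial times a nonvanishing function:

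$$z_p\circ\pi=w_p(x)\prod_jx_j^{A_{pj}},\qquad F\circ\pi=w_0(x)\prod_jx_j^{B_j}.$$

Keep only the indices $j$ that occur in one of these monomials. For them, $x_j\neq0$ along the sequence. Applying $x_j\,\partial/\partial x_j$ to $F\circ\pi$ and using the chain rule gives

$$F(z)\big(B_j+o(1)\big)=\sum_p\varphi_p(z)\big(A_{pj}+o(1)\big).$$

Since $F(z^*)=0$, some $B_j$ is positive, and (i) follows. The same identity then proves (ii) for each integer vector $(d,d_0)=(A_{:j},B_j)$. Finally,

$$(\log z,\log F(z))=\sum_j(A_{:j},B_j)\log|x_j|+O(1).$$

Thus these integer vectors span a rational subspace containing $v$. ∎

### A.2 Proof of Theorem 1

Suppose that (b) fails, so that $\|z^t\|\le t^{o(1)}$. The products $\|W^t_{:k}\|_1\|H^t_{k:}\|_1$ are bounded by some $C_0^2$. Whenever one of these two norms exceeds $C_0$, rescale the $k$th column and row so that it equals $C_0$. This gives a bounded sequence $\tilde z^t$ with

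$$\log\tilde z^t=\log z^t+o(\log t).$$

If $z^t$ is bounded, take $C_0$ so large that $\tilde z^t=z^t$. The sequence $\tilde z^t$ stays in a compact subset of $U$. We assume that $\|\nabla f(\tilde z^t)\|\ge c$ for large $t$ and derive a contradiction.

**Step 1: the decay of $F_t$.** Let $\hat z^t$ be obtained from $\tilde z^t$ by updating $W$. Then $\|\hat z^t-\tilde z^t\|=O(\delta_t)$, and hence

$$\lambda_pu_p^t=\varphi_p(\tilde z^t)+O(\tilde z_p^t\delta_t),\qquad\|\varphi(\tilde z^t)\|=O(\delta_t).\tag{7}$$

By (2), each update adds $\partial_pf/\lambda_p$ to $1/z_p$. Since $G_{ij}\le1$, this increment is at most $t^{o(1)}$. Therefore

$$\tilde z_p^t\ge t^{-1-o(1)}\quad\text{for all }p.\tag{8}$$

The assumption on the gradient and (7) now give $\delta_t\ge t^{-1-o(1)}$. Summing Proposition 1(i) over $[t,2t]$ gives $F_t\ge t^{-1-o(1)}$. On the other hand, Proposition 3(i) for $F=f-f^*$, together with compactness, gives $F_t=O(\delta_t)$. So (3) holds, and $-\log F_t/\log t\to1$.

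**Step 2: a velocity in logarithmic time.** For $\tau\in[1,2]$, let

$$Y_N(\tau)=-\frac1N\log z^{\lceil\exp(N\tau)\rceil}.$$

These functions are uniformly bounded. By (3), $\|Y_N(\tau)-Y_N(\tau')\|\le C|\tau-\tau'|+C/N$. Hence a subsequence converges uniformly to a Lipschitz function $Y\ge0$.

There are countably many rational subspaces $R$. For each of them, the set $\{\tau:(Y(\tau),\tau)\in R\}$ has at most countably many isolated points. Choose $\tau_0\in(1,2)$ that is an isolated point of none of these sets and at which $Y$ is differentiable. Put

$$y=Y(\tau_0)/\tau_0,\qquad\alpha=Y'(\tau_0),\qquad P=\{p:y_p>0\},$$

and let $R$ be the smallest rational subspace containing $(y,1)$. Taking difference quotients shows that $(\alpha,1)\in R$. By minimality of $R$, every $(d,d_0)\in R$ satisfies

$$d_p=0\ \text{ if }y_p=0,\qquad d_p=d_0\ \text{ if }y_p=1.\tag{9}$$

Let $h$ run through a positive sequence tending to zero. For each $h$, choose $N$ in the subsequence with $\sup\|Y_N-Y\|\le h^2$ and $Nh\ge1/h$. Define

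$$I_h=\{t\in\mathbb N:N\tau_0\le\log t<N(\tau_0+h)\},\qquad[x_t]=\frac1{Nh}\sum_{t\in I_h}x_t.$$

As $h\to0$, we have $-\log\tilde z^t/\log t\to y$ uniformly on $I_h$. In particular, $\tilde z_p^t\to0$ uniformly on $I_h$ for $p\in P$. Using (3) and $\log z^t-\log z^{t+1}=u^t+O(\delta_t^2)$, and passing to a subsequence, we obtain

$$[1/t]\to1,\qquad[\delta_t]=O(1),\qquad[u^t]\to\alpha,\qquad[F_t]\to\kappa$$

for some $\kappa\geq0$.

**Step 3: $\alpha$ solves a least squares problem.** Let $(d,d_0)\in R$. Proposition 3(ii) applies to every convergent sequence of points $\tilde z^t$ with $t\in I_h$. By compactness, (7) and (9), it follows that

$$\sum_p\lambda_pu_p^td_p-F_td_0=o(\delta_t)$$

uniformly on $I_h$. Averaging gives $\sum_p\lambda_p\alpha_pd_p=\kappa d_0$.

The choice $(d,d_0)=(\alpha,1)$ gives $\sum_p\lambda_p\alpha_p^2=\kappa$. The choices with $d_0=0$ show that

$$\alpha=\operatorname*{argmin}_{d\in\mathcal A}\sum_p\lambda_pd_p^2,\qquad\mathcal A=\{d:(d,1)\in R\}.\tag{10}$$

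**Step 4: $\alpha$ is balanced.** The update of $W$ decreases $f$ by exactly

$$\sum_{\sigma_p=1}\frac{\lambda_pu_p^2}{1+u_p}-\sum_\Omega V_{ij}\big(x_{ij}-\log(1+x_{ij})\big),\qquad x_{ij}=-\sum_k\frac{X^k_{ij}}{X_{ij}}\,\frac{u_{W_{ik}}}{1+u_{W_{ik}}}.$$

The weights $X^k_{ij}/X_{ij}$ sum to one, and tend to zero on $I_h$ when $W_{ik}\in P$. By Jensen's inequality,

$$x_{ij}^2\le\sum_{k:\,W_{ik}\notin P}u_{W_{ik}}^2+o(\delta_t^2).$$

The same argument applies to $H$. Hence, uniformly on $I_h$,

$$F_t-F_{t+1}\ge\sum_{p\in P}\lambda_p(u_p^t)^2+\frac12\sum_{p\notin P}\lambda_p(u_p^t)^2-o(\delta_t^2).\tag{11}$$

Summation by parts and $tF_t=O(1)$ give $[t(F_t-F_{t+1})]\to\kappa$, and so $[t\delta_t^2]=O(1)$. By the Cauchy–Schwarz inequality, $[t(u_p^t)^2]\ge\alpha_p^2-o(1)$.

Multiply (11) by $t$ and average. Since $\alpha$ vanishes outside $P$, the first sum alone contributes at least $\kappa-o(1)$. For $p\notin P$ we therefore get $[t(u_p^t)^2]\to0$, and then $[\,|u_p^t|\,]\to0$ by the Cauchy–Schwarz inequality.

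By (4),

$$\sum_{k(p)=k}\sigma_p\lambda_pu_p^t=g_k(\tilde z^t)-g_k(\hat z^t)=O\big(\|\hat z^t-\tilde z^t\|\big)=O\Big(\sum_{p\notin P}|u_p^t|\Big)+o(\delta_t).$$

Averaging yields

$$\sum_{k(p)=k}\sigma_p\lambda_p\alpha_p=0\quad\text{for every }k.\tag{12}$$

**Step 5: two coordinates are constant on $\mathcal A$.** Since $[\delta_t]=O(1)$, each $I_h$ contains a time $t$ with $\delta_t=O(1/t)$. Along a subsequence of these times, one fixed entry $p$ satisfies $|\partial_pf(\tilde z^t)|\ge c$. By (7), $\tilde z_p^t=O(1/t)$, and (8) then gives $y_p=1$.

Suppose that $p=W_{ik}$; the other case is symmetric. We have $\partial_pf=\sum_jG_{ij}H_{kj}$, and $G$ is bounded. Along a further subsequence, some entry $\tilde H^t_{kj}$ is therefore bounded away from zero, so that $y_{H_{kj}}=0$. By (9),

$$d_{W_{ik}}=1\quad\text{and}\quad d_{H_{kj}}=0\qquad\text{for all }d\in\mathcal A.$$

**Step 6: the margins are not generic.** Fix $\mathcal A$ and these indices $i,j,k$. Let $(L,M)$ vary over positive vectors with $e^\top L=e^\top M$. The affine space $\mathcal A$ is defined over $\mathbb Q$. By Cramer's rule, the minimizer (10) is a rational function of $L_1,\dots,L_m,M_1,\dots,M_{n-1}$ with rational coefficients, whose denominator is positive for positive margins. The same is true of the left-hand side of (12). It vanishes at the generic margins of $V$, so it vanishes identically.

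Now add $x$ to both $L_i$ and $M_j$, and let $x\to\infty$. The minimum value in (10) is $O(x)$, so every coordinate of the minimizer is $O(\sqrt x)$. In (12), the entry $W_{ik}$ contributes $L_i+x$, the entry $H_{kj}$ contributes zero, and all other entries contribute $O(\sqrt x)$. The sum tends to infinity, a contradiction. ∎

### A.3 Proof of Theorem 2

Put $\rho_t=\|\bar z^t-z^*\|$ and $\ell^t=\log c^t$. For $p\in Z$, put $\xi_p^t=\bar z_p^t\,\partial_pf(z^*)$. Let $\hat z^t$ be obtained from $\bar z^t$ by updating $W$, and let $\Delta$ denote the forward difference in $t$.

Since $\varphi(z^*)=0$, we have $\delta_t=O(\rho_t)$. As in (7), $\varphi(\bar z^t)=O(\delta_t)$. Strictness therefore gives

$$\bar z_p^t=O(\delta_t)\ \ (p\in Z),\qquad\partial_pf(\bar z^t)=O(\delta_t)\ \ (p\notin Z).\tag{13}$$

**Step 1: first estimates.** Let $f_0$ be the restriction of $f$ to $\{z_Z=0\}$, and let $y^t$ be the projection of $\bar z^t$ on this subspace. By (13), $\nabla f_0(y^t)=O(\delta_t)$.

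The Łojasiewicz inequality [2, Proposition 6.8] states that $|f_0-f^*|^\vartheta\le C\|\nabla f_0\|$ near $z^*$, for some $\vartheta\in(0,1)$. Thus $f_0(y^t)-f^*=o(\delta_t)$. Expanding $f$ in the variables of $Z$ gives

$$F_t=e^\top\xi^t+o(\delta_t).\tag{14}$$

In particular $F_t=O(\delta_t)$, so (3) holds.

Since $\Delta\log\bar z^s=O(\delta_s)$, (3) and (13) give $\bar z_p^t=O(\bar z_p^s)=O(\delta_s)$ for $p\in Z$ and $t\le s\le2t$. Averaging over $s$ gives $\xi^t=O(1/t)$.

**Step 2: a closed system for $\xi$.** Call a sequence *negligible* if it has the form $\Delta A_t+O(\rho_t\delta_t)$ with $A_t$ convergent. By (3), its sums over subintervals of $[T,2T]$ tend uniformly to zero as $T\to\infty$. Write $\approx$ for equality up to a negligible sequence.

By (2) and the definition of $\bar z^t$,

$$-u_p^t=\sigma_p\Delta\ell^t_{k(p)}+\Delta\log\bar z_p^t+O(\delta_t^2).\tag{15}$$

For $p\notin Z$, the sequence $\log\bar z_p^t$ converges, so $u_p\approx-\sigma_p\Delta\ell_{k(p)}$. For $p\in Z$, (2) and (13) give $\lambda_pu_p\approx\xi_p$.

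Let $\Lambda=\operatorname{Diag}(\lambda_p)_{p\in Z}$. Let $E\in\mathbb R^{r\times Z}$ have entries $E_{kp}=\sigma_p$ if $k(p)=k$, and zero otherwise. Then (4) gives

$$g_k(\hat z^t)-g_k(\bar z^t)=-\sum_{k(p)=k}\sigma_p\lambda_pu_p\approx(2\nu-a_k-b_k)\Delta\ell_k-(E\xi)_k.$$

We compute the same difference by Taylor's formula. First,

$$\hat W_{il}-\bar W_{il}=-W^*_{il}u_{W_{il}}+O(\rho_t\delta_t)\approx W^*_{il}\Delta\ell_l.$$

Next, multiply column $l$ of $W^*$ by $1+x$. By (4), the derivative of $g_k$ at $x=0$ is $S_{kl}+\mathbf 1_{k=l}\,g_k(z^*)=S_{kl}$. Hence $g_k(\hat z^t)-g_k(\bar z^t)\approx(S\Delta\ell)_k$.

Comparing the two expressions, and then using (15) for $p\in Z$, we obtain

$$\Delta\ell\approx K^{-1}E\xi,\qquad\Delta\log|\xi|\approx-Q\xi,\qquad Q=\Lambda^{-1}+E^\top K^{-1}E.\tag{16}$$

By Proposition 2, $Q$ is positive definite and the vector $\theta=\Lambda(e-E^\top\gamma)$ is positive. Since $E\Lambda e=a-b$ and $E\Lambda E^\top=\operatorname{Diag}(a+b)$, formula (5) gives

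$$E\theta=K\gamma,\qquad Q\theta=e.\tag{17}$$

**Step 3: $t\xi^t\to\theta$.** There is nothing to prove if $Z$ is empty. Otherwise, let $\omega_p$ be the sign of $\partial_pf(z^*)$, and let $\zeta_p^t=\log(t|\xi_p^t|/\theta_p)$. By Step 1, $\zeta^t$ is bounded above. By (16) and (17), uniformly for $T\le t\le2T$,

$$\zeta^t=\chi^t+o(1),\qquad\chi^t:=\zeta^T+\sum_{s=T}^{t-1}Q(\theta/s-\xi^s).\tag{18}$$

In particular, $\zeta^t-\zeta^T=O(1)$. Define

$$\|x\|_*^2=x^\top Q^{-1}x,\qquad\psi(x)=\sum_p\theta_px_p\big(\omega_p\exp(x_p)-1\big).$$

The increments of $\chi^s$ are $O(1/s)$. Expanding $\|\chi^{s+1}\|_*^2-\|\chi^s\|_*^2$ and summing gives

$$\|\chi^t\|_*^2=\|\zeta^T\|_*^2-2\sum_{s=T}^{t-1}\frac{\psi(\zeta^s)}s+o(1).\tag{19}$$

*The sequence $\zeta^t$ is bounded.* Since $\zeta^s$ is bounded above, $\psi(\zeta^s)\ge c\|\zeta^s\|_*-C$. Thus (19) gives

$$\|\chi^{2T}\|_*^2\le\|\zeta^T\|_*^2-c\|\zeta^T\|_*+C.$$

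When $\|\zeta^T\|_*$ is large, this implies $\|\chi^{2T}\|_*\le\|\zeta^T\|_*-c/4$. If $T$ is also large, then $\|\zeta^{2T}\|_*\le\|\zeta^T\|_*$. Together with $\zeta^t-\zeta^T=O(1)$, this proves boundedness.

*All signs are positive.* If $\omega_p=-1$, then (18) gives $\big(Q^{-1}(\zeta^{2T}-\zeta^T)\big)_p\ge\theta_p/2-o(1)$, which contradicts boundedness. This proves (i). It also shows that $\psi\ge0$, with equality only at zero.

*The sequence $\zeta^t$ tends to zero.* By boundedness, (19) holds with $\zeta^t$ in place of $\chi^t$. Suppose that $\beta=\limsup\|\zeta^t\|_*>0$. Take times $t$ along which $\|\zeta^t\|_*\to\beta$, and let $T=\lceil t/2\rceil$.

For $s\in[T,t]$, (19) started at $s$ gives $\|\zeta^s\|_*\ge\beta-o(1)$, and hence $\psi(\zeta^s)\ge c$. Then (19) started at $T$ gives $\beta^2\le\beta^2-2c\log2$, a contradiction. Thus $t\xi^t\to\theta$, which is (iii).

**Step 4: parts (ii) and (iv).** By (16) and (17), $\Delta\ell^t\approx\gamma/t+o(1/t)$. The partial sums of a negligible sequence are $o(\log t)$. Hence $\ell^t/\log t\to\gamma$, which proves (ii).

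Fix $\eta\in(0,1/2)$. By (3), each of the intervals $[(1-\eta)t,t]$ and $[t,(1+\eta)t]$ contains a time $s$ with $\delta_s\le C/(\eta t)$. At these times, (14) gives $sF_s\to e^\top\theta$. Since $F_t$ is non-increasing, all limit points of $tF_t$ lie between $e^\top\theta/(1+\eta)$ and $e^\top\theta/(1-\eta)$. Letting $\eta\to0$ proves (iv), because

$$e^\top\theta=e^\top(a+b)-(a-b)^\top\gamma.$$

**Step 5: part (v).** If $z^*$ is nondegenerate, the map

$$z\mapsto\big(z_Z,\ (\partial_pf(z))_{p\notin Z},\ W^\top e-e\big)$$

vanishes at $z^*$ and has an injective differential there. Indeed, the first two blocks force a vector in its kernel to be a scaling direction, and the third forces it to be zero. The norm of the map is therefore at least $c\|z-z^*\|$ near $z^*$.

By strictness, every normalized fixed point near $z^*$ is a zero of this map. So $z^*$ is isolated among normalized fixed points. If it is a limit point of $\bar z^t$, it is the limit, by Proposition 1(ii).

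Moreover, (13) now gives $\rho_t=O(\delta_t)$, so every negligible sequence has a convergent series. Summing the second relation in (16) and using $t\xi^t\to\theta$ shows that $\sum_{s<t}\xi^s-\theta\log t$ converges. The first relation then shows that $\ell^t-\gamma\log t$ converges. ∎

### A.4 Proof of Theorem 3

Choose one entry in each column of $W$, and call these entries pivots. Let $A$ be a set of other entries. Consider the real points $z\in U$ whose pivots equal one and whose remaining entries outside $A$ vanish. Let $\mathcal Y$ be the relatively open subset on which $d\mapsto\dot X_\Omega$ is injective on directions supported in $A$.

On $\mathcal Y\times\mathbb R_{>0}^\Omega$, define $\Psi(z,V)=(\partial_pf(z))_{p\in A}$. Its derivative in $V$ has entries $-X_{ij}^{-1}\,\partial X_{ij}/\partial z_p$, so it is surjective by the definition of $\mathcal Y$. Thus $\Psi$ is a submersion, and so is $(\Psi,z_p)$ for each $p\in A$.

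By the parametric transversality theorem [8, Chapter 2], zero is a regular value of $\Psi(\cdot,V)$ and of each $(\Psi(\cdot,V),z_p)$ for almost every $V$. The latter maps then have no zeros, since their target has larger dimension than $\mathcal Y$. There are finitely many choices of pivots and of $A$. Fix $V$ for which these conclusions hold for all choices, and which has generic margins.

Let $z^*$ be a rigid fixed point. Choose positive pivots and rescale them to one. We consider two choices of $A$:

1. the set of the other positive entries;
2. this set together with one entry $p\in Z$ for which $\partial_pf(z^*)=0$, if there is one.

In both cases, the partial derivatives indexed by $A$ vanish. Suppose that $d$ is supported in $A$ and $\dot X_\Omega=0$. Then

$$0=\langle\nabla f(z^*),d\rangle=\sum_{i,j}\dot X_{ij}.$$

One of $\pm d$ is nonnegative on $Z$, so $d$ is a scaling direction by rigidity. It vanishes on the pivots, so $d=0$. Hence $z^*\in\mathcal Y$ and $\Psi(z^*,V)=0$.

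In the second case, $z^*$ would be a zero of $(\Psi(\cdot,V),z_p)$, which is impossible. So $z^*$ is strict. The first case shows that the Hessian in the positive non-pivot entries is nonsingular. The Hessian in all positive entries thus has a kernel of dimension at most $r$. This kernel contains the $r$-dimensional space of scaling directions, so $z^*$ is nondegenerate and Theorem 2(v) applies.

It remains to show that $a\ne b$. Consider the direction whose only nonzero parts are $\dot W_{:2}=W^*_{:1}$ and $\dot H_{1:}=-H^*_{2:}$. It satisfies $\dot X=0$ and is not a scaling direction, so rigidity forces $Z\neq\emptyset$.

Take $k=k(p)$ for some $p\in Z$. The index sets defining $a_k$ and $b_k$ are proper and not both empty. The equation $a_k=b_k$ would then be a rational linear relation between the margins that is not a multiple of $e^\top L=e^\top M$. This contradicts genericity, so $\gamma\ne0$. ∎
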